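# Canards and the Least Delay for Synchronous Oscillations in Neuronal Networks with Global Inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

Ryu and Campbell showed that a network of excitable relaxation cells with global inhibition has a singular synchronous rhythm when the coupling delay is long, and none when it is zero. We ask how much delay the differential equations themselves require. The cells have cubic-shaped nullclines, rest under every constant input, and are coupled by Heaviside synapses. The ratio of time scales is small and positive. We prove that every solution, for any number of cells, tends to rest if the total delay is below an explicit number $R-\Lambda$. Here $R$ is a recovery time of the inhibitory cell, and $\Lambda$ is the time an excitatory cell can spend on its repelling branch below the synaptic threshold. The bound is sharp in the limit of a slow inhibitory active phase. In that regime no delay is needed if $R<\Lambda$, and if also $R>0$, the undelayed network has infinitely many synchronous periodic solutions. These solutions contain canard segments and are not claimed to be stable. For strong coupling and a slow inhibitory active phase, under explicit inequalities on the knees and jump times, we also construct a stable synchronous rhythm with no delay.

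## 1. Introduction

Many neurons that take part in brain rhythms are silent in isolation. Thalamic relay cells fire on release from inhibition and excite the reticular cells that inhibit them, so the rhythm belongs to the loop rather than to any one cell. A signal takes time to travel round such a loop, and one would like to know how much of this time the rhythm needs.

Rubin and Terman [14] analyzed globally inhibitory networks in which synaptic kinetics supply the lag. Explicit delays between oscillatory cells were treated in [2, 5]. Ryu and Campbell [15] combined excitable cells, global inhibition and explicit delays. They showed that no singular synchronous periodic solution exists without delay (their Theorem 3.1), and constructed one when the delay and the inhibitory active phase are long enough (their Theorem 3.2). For other models, Dahlem et al. [3] computed a minimal delay numerically for two diffusively coupled FitzHugh–Nagumo cells, and Laing and Krauskopf [9] found explicit periodic branches for delay-coupled theta neurons. Undelayed oscillations of non-oscillatory cells with graded synapses were studied in [1]. We know of no bound on the delay that covers all solutions of the network in [15].

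The singular solutions of [15] use only the outer branches of the cubic nullclines. A true solution may also follow a middle branch. Such canard trajectories form the firing threshold of an excitable cell [4, 11], generate symbolic dynamics in forced relaxation oscillators [10], and occur in delay equations [7]. Here they matter because a cell released at its threshold fires late, and this latency can replace the coupling delay. We close the resulting trajectories by a topological argument in the spirit of [12, 16].

We address two questions. The first is how short the delay can be if any activity is to persist. Theorem 3.1 gives a lower bound, and Theorem 3.2 attains it in the limit of a slow inhibitory active phase. The second is whether a rhythm without delay can be stable. Theorem 3.3 shows that it can when the coupling is strong. Thus the no-delay theorem of [15], which concerns singular solutions, does not extend to true solutions, even to stable ones.

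Section 2 gives the model and two lemmas on single cells. Section 3 states and proves the three theorems. Section 4 verifies their hypotheses in explicit examples, and Section 5 discusses what remains open.

## 2. The Models

### 2.1. Single cells

We use slow time, except in Section 3.3. An excitatory cell ($E$-cell) with input $s\in[0,1]$ obeys

$$\epsilon x'=y-C_s(x),\qquad y'=g(x,y),\qquad C_s(x)=C_0(x)+g_{inh}\,s\,(x-x_{inh}).$$

The inhibitory cell ($J$-cell) obeys

$$\epsilon u'=v-K_s(u),\qquad v'=g_J(u,v),\qquad K_s(u)=K_0(u)+g_{exc}\,s\,(u-x_{exc}).$$

All functions are smooth and $g_{inh},g_{exc}>0$. This is the model of [15] with the fast equation in the form used for its simple numerical example. The synaptic thresholds are $\theta$ and $\theta_J$.

We state two hypotheses for the $E$-cell and impose the same ones on the $J$-cell.

**(H1)** The cell lies in a rectangle $[x_-,x_+]\times[y_-,y_+]$, with $C_s(x_-)<y_-$, $C_s(x_+)>y_+$ and $g(\cdot,y_-)\ge0\ge g(\cdot,y_+)$. Also $x_-\ge x_{inh}$ (for the $J$-cell, $u_+\le x_{exc}$). Each $C_s$ has exactly two critical points, both nondegenerate. These knees, $(x_L(s),y_L(s))$ and $(x_R(s),y_R(s))$, are interior to the rectangle, and $x_L(s)<\theta<x_R(s)$.

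**(H2)** We have $g_x\le0$ and $g_y<0$. There are $\delta\in(x_-,x_L(0))$ and $y_\flat>y_-$ such that $\gamma:=-g(\delta,y_\flat)>0$, and $C_s(x)>y_\flat$ for all $x\ge\delta$ and all $s$.

The rectangles are positively invariant. Inhibition raises the cubic $C_s$, excitation lowers the cubic $K_s$, and $x_L(s)\ge x_L(0)$. By (H2),

$$y'\le-\gamma\quad\text{whenever } x\ge\delta \text{ and } y\ge y_\flat. \tag{1}$$

For each constant input the cell therefore has a unique fixed point. It lies on the left branch, in $x<\delta$, at a height $y_F(s)<C_s(\delta)$.

For the $J$-cell we write $u_L,v_L,u_R,v_R,v_F,\delta_J,v_\flat$. Put $y_\theta=C_0(\theta)$ and $v_\theta=K_0(\theta_J)$. Our last standing hypothesis is

**(H3)** $y_F(1)>y_L(0)$ and $v_F(0)>\max\{v_L(1),v_\theta\}$.

The first inequality is the rebound condition of [15]. The second says that a resting $J$-cell fires when excited, and that its firing threshold lies below its synaptic threshold.

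### 2.2. Synaptic coupling and network architecture

There are $N\ge1$ identical $E$-cells and one $J$-cell. Shifting the clock of the $J$-cell moves both delays into the inhibitory synapse. So only their sum $\tau$, measured in slow time, matters:

$$
\begin{aligned}
\epsilon x_i'&=y_i-C_{\sigma(t)}(x_i), & y_i'&=g(x_i,y_i), & \sigma(t)&=H(u(t-\tau)-\theta_J),\\
\epsilon u'&=v-K_{s(t)}(u), & v'&=g_J(u,v), & s(t)&=\tfrac1N\textstyle\sum_i H(x_i(t)-\theta).
\end{aligned}\tag{2}
$$

Here $H$ is the Heaviside function, and $H(0)$ may take any value in $[0,1]$. A *solution* is a Lipschitz function with values in the rectangles that satisfies (2) almost everywhere. It is *synchronous* if all $E$-cells coincide. At *rest*, each cell sits at its fixed point for zero input.

Let $x=\Phi(y)$ be the left branch of $C_1$, $x=M(y)$ the middle branch of $C_0$, and $u=\Psi(v)$ the left branch of $K_0$. Put $G_E(y)=g(\Phi(y),y)$ and $G_J(v)=g_J(\Psi(v),v)$. The two times that govern the results are

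$$R=\int_{v_\theta}^{\max\{v_\theta,\,v_L(1)\}}\frac{dv}{G_J(v)},\qquad \Lambda=\Lambda(y_\theta),\quad\text{where}\quad \Lambda(a)=\int_a^{y_L(0)}\frac{dy}{|g(M(y),y)|}. \tag{3}$$

To make "long $J$-cell active phase" into a limit, we use gating kinetics

$$g_J(u,v)=r(u)(v_+-v)-\kappa(v-v_-). \tag{4}$$

Here $r\ge0$ is smooth, nonincreasing, and positive exactly for $u<\delta_J$. With (4) we always assume that $K_s>v_\flat>v_-$ on $u\ge\delta_J$ and that $K_0(\delta_J)>\max\{v_L(1),v_\theta\}$. Then the $J$-cell satisfies (H2) and (H3) for small $\kappa>0$, and its active phase lasts a time of order $1/\kappa$.

### 2.3. Responses of a single cell

We use Tikhonov's theorem [6, Ch. 11] in the following form. Suppose a compact piece of a branch is linearly attracting for the fast flow, and the initial data range over a compact subset of its basin. Then, on bounded intervals during which the reduced solution stays on that piece, the slow variable converges uniformly to the reduced solution as $\epsilon\to0$. The fast variable converges to the branch outside an initial layer.

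If $y<C_s(z)$ on a time interval and $x\le z$ at its start, then $x<z$ for the rest of the interval. Indeed, $x-z$ solves a linear equation with negative forcing. We then call $x=z$ a *barrier*.

Choose $\mu>0$ with $y_L(s)-\max\{C_s(\delta),C_s(\theta)\}\ge3\mu$ for all $s$, and put $A=1+(y_+-y_\flat)/\gamma$.

**Lemma 2.1.** *Fix $m\in(0,2\mu]$. For small $\epsilon$ the following hold for either cell and every measurable input.*

*(a) The cell cannot remain in $x\ge\delta$ for a time $A$.*

*(b) If the current cubic lies on or below $C_{s_0}$ during $[t_0,t]$, and $y(t_0)\le y_L(s_0)-m$, then $y(t)\le y_L(s_0)-m/2$.*

*(c) Suppose that during $[t_0,t_1]$ the current cubic lies on or above $C_{s_0}$ and moves only upward. Suppose that at $t_0$ either (i) $x=\theta$ and $y\le C_{s_0}(\theta)$, or (ii) $x\le x_L(s_0)$ and $y\le y_L(s_0)-m$. Then $x<\theta$ on $(t_0,t_1]$.*

*(d) Under constant input, every solution tends to the fixed point.*

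*Proof.* (a) By (1), $y$ falls to $y_\flat$ within time $A-1$ and stays at or below it. After that, $\epsilon x'$ is bounded above by a negative constant.

(b) Let $\ell=y_L(s_0)-m$. On an interval where $y>\ell$, we have $\epsilon x'\ge\mu$ whenever $x\le\delta$. So the cell spends time $O(\epsilon)$ in $x\le\delta$ during that interval, and at all other times $y$ decreases by (1). Hence $y\le\ell+O(\epsilon)$.

(c) In both cases $y(t_0)\le y_L(s_0)-m$. By (b), $y(t)<y_L(s(t))$ for $t>t_0$. Fix $t$.

Suppose $x\le\delta$ at some time in $(t_0,t]$, and let $t_2$ be the last such time. By (1), $y\le\max\{y(t_2),y_\flat\}<y_L(s(t_2))$ on $[t_2,t]$. So $x=x_L(s(t_2))$ is a barrier there.

If there is no such time, (1) applies on all of $[t_0,t]$. It makes $x=\theta$ a barrier in case (i), and $x=x_L(s_0)$ a barrier in case (ii).

(d) By (a), the cell either stays eventually in $x\le\delta$ or enters that region from the right. In the second case it enters with $y\le C_s(\delta)$, and the proof of (c) gives $x\le x_L(s)$ thereafter. In $x\le x_L(s)$ the divergence $-C_s'/\epsilon+g_y$ is negative, and the only fixed point is a sink. The Bendixson and Poincaré–Bendixson theorems give convergence. ∎

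**Lemma 2.2.** *Follow an uninhibited $E$-cell backward in time from $(\theta,a)$, where $a\ge y_\theta$. Uniformly in $a$ as $\epsilon\to0$, the orbit lies in $x<\theta$ and leaves the rectangle within time $\Lambda+o(1)$. If $a\le y_L(0)$, it crosses each line $x=\xi\in[x_-,\delta]$ once, transversally, after a time $T(a,\xi)$ and at a height $\Gamma(a,\xi)$. These functions are continuous, and uniformly*

$$T(a,\xi)=\Lambda(a)+o(1),\qquad \Gamma(a,\xi)=y_L(0)+o(1).$$

*Proof.* In reversed time, $\epsilon x'=C_0(x)-y$, and $y'\ge\gamma$ while $x\ge\delta$. Thus $x<\theta$. The orbit cannot cross $x=x_L(0)$ while $y<y_L(0)$, and the middle branch is now attracting.

Fix a small $\nu>0$. If $a<y_L(0)-\nu$, Tikhonov's theorem shows that $y$ reaches $y_L(0)-\nu$ at time $\Lambda(a)+O(\nu)+o(1)$. In every case, within a further time $2\nu/\gamma$, either $x=\delta$ or $y\ge y_L(0)+\nu$. In the latter case $\epsilon x'\le-\nu$ until $x=\delta$.

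So, unless it has already left the rectangle, the orbit reaches $x=\delta$ with $y\ge y_L(0)$. If $a\le y_L(0)$, it does so with $y\le y_L(0)+\nu+O(\epsilon/\nu)$. It then crosses the strip $x\le\delta$ with $\epsilon x'\le-\mu$, in time $O(\epsilon)$. Let $\epsilon\to0$ and then $\nu\to0$. Continuity follows from transversality. ∎

## 3. Model Analysis

We first bound the delay from below. We then construct synchronous solutions near that bound, and finally a stable one without delay. Hypotheses (H1)–(H3) are assumed throughout.

### 3.1. Dynamics with short delay

**Theorem 3.1.** *Let $0\le\tau_0<R-\Lambda$. There is $\epsilon_0>0$, independent of $N$, such that for $\epsilon<\epsilon_0$ and $\tau\le\tau_0$ every solution of (2) tends to rest.*

*Proof.* We first show that no input speeds up the recovery of the $J$-cell:

$$v'\le G_J(v)+O(\epsilon)\qquad\text{if } t\ge1 \text{ and } v_\theta\le v\le v_L(1). \tag{5}$$

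For $u\ge\delta_J$ this follows from (1). For $u\le\delta_J$, put $w=v-K_0(u)$ and $k=\min_{[u_-,\delta_J]}K_0'>0$. Since $\epsilon u'\ge w$, we have $w'\le O(1)-kw/\epsilon$ whenever $w\ge0$. The cell can enter $u\le\delta_J$ only with $w\le0$. Hence $w\le O(\epsilon)$ for $t\ge1$, so $u\ge\Psi(v)-O(\epsilon)$. Since $g_J$ is nonincreasing in $u$, (5) follows.

Choose a small $m>0$ with

$$\int_{v_\theta}^{v_L(1)-m}\frac{dv}{G_J(v)}>\tau_0+\Lambda+2m.$$

Suppose $u\ge\theta_J$ at some time $t\ge1$. By Lemma 2.1(a) there is a first later time $t_0$ with $u=\delta_J$. At the last crossing of $\theta_J$ before $t_0$ we have $v\le v_\theta$. By (1), $v(t_0)\le v_\theta$.

Put $t_1=t_0+\tau+\Lambda+m$. By (5), $v\le v_L(1)-m$ on $[t_0,t_1]$. Thus $u=u_L(1)$ is a barrier on this interval, whatever the input.

Suppose that $u$ returns to $\theta_J$, first at a time $t_2>t_1$. The $E$-cells are uninhibited on $(t_0+\tau,t_2)$. By Lemma 2.2, none of them can be at a point $(\theta,a)$ with $a\ge y_\theta$ during $[t_1,t_2)$, since its past would leave the rectangle. Every crossing of $\theta$ in that interval is therefore downward. So $s(t)$ is nonincreasing there, and the cubic of the $J$-cell moves only upward. Lemma 2.1(c)(ii), with $s_0=1$, gives $u(t_2)<\theta_J$. This is a contradiction.

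Hence in every solution $u<\theta_J$ for all large $t$. By Lemma 2.1(d) the $E$-cells tend to rest. Then $s=0$ eventually, and the $J$-cell tends to rest as well. ∎

**Remark 3.1.** In the singular solutions of [15], the $J$-cell jumps down at a height at most $v_R(0)$, and the $E$-cells fire at the moment of release. When $v_R(0)<v_L(1)$, such solutions require

$$\tau\ge R_{sing}:=\int_{v_R(0)}^{v_L(1)}\frac{dv}{G_J(v)}.$$

The bound $R-\Lambda$ is smaller for two reasons. The $J$-cell may fall from its middle branch, and the $E$-cells may fire late. The next theorem shows that true solutions make use of both.

### 3.2. Long active phase for the $J$-cell

Let $\eta$ be the maximum of $-g_J$ on its rectangle. With $A$ the constant of the $E$-cell, put

$$Q=1+A+\int_{y_-}^{y_L(0)}\frac{dy}{G_E(y)},\qquad \Delta=\eta Q.$$

The time $Q$ depends only on the $E$-cell, and $\Delta$ bounds the fall of $v$ during that time. We assume

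$$v_-\le v_\theta-\Delta,\qquad v_\theta+\Delta<v_F(0), \tag{6}$$

and define

$$v^\sharp=\max\{v_L(1),v_\theta+\Delta\},\qquad R_\Delta=\int_{v_\theta-\Delta}^{v^\sharp}\frac{dv}{G_J(v)}.$$

Call an excursion of an $E$-cell above $\theta$ a *spike* (S) if $x$ passes $x_R(0)$, and a *failure* (F) if $x\le\theta+O(\epsilon)$ throughout.

**Theorem 3.2.** *Assume (6), and let $\tau\ge0$ satisfy $\tau>R_\Delta-\Lambda$. For all sufficiently small $\epsilon$ and every $N$:*

*(a) System (2) has a synchronous periodic solution in which every cell crosses its synaptic threshold.*

*(b) If also $v_\theta+2\Delta\le v_L(1)$ and $\tau<R$, then every finite word in S and F is the sequence of excursions in one period of a synchronous periodic solution. In particular, there are infinitely many such solutions.*

*Proof.* We may take $N=1$. Choose $a_0\in(y_\theta,y_L(0))$ with $\tau+\Lambda(a_0)>R_\Delta$. In case (b), choose $a_1\in(a_0,y_L(0))$ with $\tau+\Lambda(a_1)<R$. In case (a), put $a_1=a_0$. Choose $m\in(0,\mu/2]$ so that

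$$a_1\le y_L(0)-4m,\qquad y_L(0)+m<y_F(1),\qquad A+\int_{y_-}^{y_L(0)+m}\frac{dy}{G_E(y)}<Q.$$

We build one cycle for each

$$z=(b,\xi,a)\in P:=[v_\theta-\Delta,v_\theta]\times[x_-,\delta]\times[y_\theta,a_1],$$

and then join cycles. All estimates are uniform on $P$.

**Step 1: The latent period.** Start the $J$-cell at time $0$ at $(\theta_J,b)$, unexcited. Start the $E$-cell at time $\tau$ at $(\xi,\Gamma(a,\xi))$, uninhibited. It stays below threshold until it reaches $(\theta,a)$ at time $t_e=\tau+T(a,\xi)$.

By Lemma 2.1(c)(i), $u<\theta_J$ on $(0,t_e]$. By (H3), $K_0\ge v_\theta$ on $[\delta_J,\theta_J]$, so (1) brings the $J$-cell to $u=\delta_J$ in time $o(1)$. Tikhonov's theorem then gives $u(t_e)<\delta_J$. It also shows that $v(t_e)$ is within $o(1)$ of the solution of $v'=G_J(v)$, $v(0)=b$, at time $\tau+\Lambda(a)$. Therefore, with margins independent of $\epsilon$,

$$v(t_e)>v^\sharp\ \text{ if } a\le a_0,\qquad\qquad v(t_e)<v_L(1)\ \text{ if } a=a_1 \text{ in case (b)}. \tag{7}$$

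In both cases of the theorem, $\max\{v(t_e),v_L(1)\}\ge v_\theta+\Delta$ on $P$. To reach $\theta_J$, the $J$-cell must pass $u_L(1)$, which requires $v\ge v_L(1)$. Since $v'\ge-\eta$ and $\eta A<\Delta$, we obtain for any input:

$$\text{if } u(t)=\theta_J \text{ with } t_e\le t\le t_e+A,\ \text{ then } v>v_\theta \text{ on } [t,t_e+A]. \tag{8}$$

**Step 2: The two pulses.** First suppose that excitation is switched on at $t_e$ and left on. Let $\alpha_1$ be the first subsequent time at which $u=\theta_J$, or $t_e+A$ if that is earlier. By (8) such a crossing is transversal, so $\alpha_1$ is continuous in $z$.

Next continue the $E$-cell from $t_e$, with inhibition switched on at $\alpha_1+\tau$ and left on. By Lemma 2.1(a) and (c), it is above threshold exactly on an interval $(t_e,t_e+p)$ with $0\le p<A$. Moreover $p=0$ when $a=y_\theta$.

Now let the $J$-cell be excited only on $(t_e,t_e+p)$. By Lemma 2.1(c), the set $\{t>0:u>\theta_J\}$ is an interval $(\alpha,\beta)$, possibly empty. Call its length $q$.

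The time $\beta$ is bounded uniformly. Indeed, Lemma 2.1(b) keeps $v$ a fixed distance below $v_L(0)$. After the excitation ends, the cell enters $u\le\delta_J$ in bounded time, and Lemma 2.1(c)(ii) applies.

Suppose $q>0$. If $\alpha<t_e+p$, then (8) gives $v(\alpha)>v_\theta$ and $\beta>t_e+p$. If $\alpha\ge t_e+p$, the upward crossing is unexcited, so again $v(\alpha)\ge v_\theta$. In both cases the downward crossing is unexcited, and $\hat b:=v(\beta)$ satisfies

$$v_\theta-\eta q\le v(\alpha)-\eta q\le\hat b\le v_\theta. \tag{9}$$

Finally, let the $E$-cell be inhibited on $(\alpha+\tau,\beta+\tau)$, and call its state at the end of this interval $(\hat\xi,\hat y)$. This does not change its pulse. If $\alpha_1<t_e+p$, then $\alpha=\alpha_1$. Otherwise the pulse ends uninhibited in both constructions, and Lemma 2.1(c)(i) keeps $x<\theta$ afterward.

For fixed $\epsilon$, trajectories depend continuously on initial data and switching times. They lie on a threshold only for a null set of times, because (1) rules out $x=\theta$, $y=C_s(\theta)$ on a set of positive measure. Hence $p$ and $q$, being measures of superlevel sets, are continuous on $P$. It follows that $\alpha,\beta,\hat b,\hat\xi,\hat y$ are continuous where $q>0$.

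**Step 3: The height at release.** By Lemma 2.1(b), $y\le y_L(0)-2m$ from $t_e$ until inhibition arrives. By (1), this bound persists until the inhibited cell is in $x\le\delta$, which takes less than $A$. From then on, by Tikhonov's theorem, $y$ follows $y'=G_E(y)$ toward $y_F(1)$ up to $o(1)$. Since $y_F(1)<C_1(\delta)$, the line $x=\delta$ is then a barrier. With $q_0=m/\max|g|$ we conclude:

$$
\begin{aligned}
0<q\le q_0&\ \Longrightarrow\ \hat y\le y_L(0)-m,\\
q\ge Q&\ \Longrightarrow\ \hat y>y_L(0)+m,\\
\hat y>y_L(0)-m&\ \Longrightarrow\ \hat\xi\le\delta.
\end{aligned}\tag{10}
$$

Define $Y=\max\{\hat y,y_L(0)-m\}$ where $q>0$, and $Y=y_L(0)-m$ where $q=0$. By (10), $Y$ is continuous on $P$. We evaluate it at three values of $a$.

- If $a=y_\theta$, there is no excitation. So $q=0$ and $Y=y_L(0)-m$.
- If $a=a_0$, then (7) gives $\alpha_1=t_e+O(\epsilon)$. An uninhibited $E$-cell cannot return to $\theta$ before $y$ falls from $a_0$ to $y_\theta$, which takes a time bounded below. Hence $\alpha=\alpha_1$ and $v(\alpha)>v_\theta+\Delta$. By (9), $q>Q$, so $Y>y_L(0)+m$.
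- If $a=a_1$ in case (b), then (7) and Lemma 2.1(c)(ii) give $q=0$. So $Y=y_L(0)-m$.

**Step 4: Closing the cycles.** On the closed set $\{q\ge q_0\}$, put $B=\max\{\hat b,v_\theta-\Delta\}$ and $\Xi=\min\{\hat\xi,\delta\}$. By Tietze's theorem, extend these continuously to $P$ with values in $[v_\theta-\Delta,v_\theta]$ and $[x_-,\delta]$.

Given a word of length $n$, consider points $z^k=(b^k,\xi^k,a^k)\in P$, indexed modulo $n$. Restrict $a^k$ to $[y_\theta,a_0]$ if the $k$th letter is F, and to $[a_0,a_1]$ if it is S. In case (a) take $n=1$ and the first interval. On this box consider the $3n$ equations

$$b^{k+1}-B(z^k)=0,\qquad \xi^{k+1}-\Xi(z^k)=0,\qquad Y(z^k)-\Gamma(a^{k+1},\xi^{k+1})=0.$$

Pair them with the coordinates $b^{k+1}$, $\xi^{k+1}$ and $a^k$, respectively. Each left side has opposite weak signs on the two faces belonging to its coordinate. For the third equation this follows from Step 3 and $|\Gamma-y_L(0)|<m$. The Poincaré–Miranda theorem [8] states that a continuous map of a box with this sign property has a zero.

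At a zero, $|Y-y_L(0)|<m$ in every cycle. By (9) and (10), it follows that $q_0<q<Q$, $Y=\hat y$, $\Xi=\hat\xi$ and $B=\hat b$. Thus each cycle ends where the next begins: the $J$-cell at time $\beta$, and the $E$-cell at time $\beta+\tau$.

Concatenate the cycles periodically. Since $\beta>t_e+p$, each $E$-pulse ends before the next $J$-cycle begins. So the $J$-cell is excited exactly when $x>\theta$, and the $E$-cell is inhibited exactly when $u(t-\tau)>\theta_J$. We have a periodic solution of (2), which proves (a). The required smallness of $\epsilon$ does not depend on the word.

**Step 5: Spikes and failures.** In case (b), suppose $\alpha<t_e+p$ in some cycle. Then $v(\alpha)\ge v_L(1)-\eta A>v_\theta+\Delta$, and (9) gives $q>Q$. This is impossible at a zero. So every $E$-pulse is uninhibited, and $t_e+p\le\alpha_1$.

If $a\ge a_0$, the $E$-cell passes $x_R(0)$ in time $O(\epsilon)$, so the excursion is a spike. If $a\le a_0$, then (7) gives $p\le\alpha_1-t_e=O(\epsilon)$. During that time $y$ falls from $a$ to at most $y_\theta$, so $a-y_\theta=O(\epsilon)$. Gronwall's inequality gives $x\le\theta+O(\epsilon)$, so the excursion is a failure. ∎

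**Corollary 3.1.** *Let $g_J$ be given by (4), and let $R_0$ be the value of $R$ at $\kappa=0$. For fixed $N$, let $\tau_{\min}(\epsilon,\kappa)$ be the infimum of the delays $\tau\ge0$ for which (2) has a nonconstant periodic solution. Then*

$$\lim_{\kappa\to0}\liminf_{\epsilon\to0}\tau_{\min}=\lim_{\kappa\to0}\limsup_{\epsilon\to0}\tau_{\min}=\max\{R_0-\Lambda,\,0\}.$$

*The same holds if only synchronous solutions are counted. If $R_0<\Lambda$, a synchronous periodic solution exists at $\tau=0$ for small $\kappa$ and then small $\epsilon$. If $0<R_0<\Lambda$, there are infinitely many.*

*Proof.* Here $\Delta=O(\kappa)$ and $v_F(0)\to K_0(\delta_J)$. So (6) holds for small $\kappa$, and both $R$ and $R_\Delta$ tend to $R_0$. If $R_0>0$, then also $v_\theta+2\Delta\le v_L(1)$ for small $\kappa$. Apply Theorems 3.1 and 3.2. ∎

**Remark 3.2.** The solutions of Theorem 3.2 follow a repelling branch, and we expect them to be unstable. They are nevertheless solutions, so no theorem of global decay can hold beyond the bound in Corollary 3.1.

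### 3.3. Stable synchronization with no delay

We now take $\tau=0$ and $g_J$ as in (4). Write $y_*=y_R(1)$ and $v_*=v_R(0)$. We assume the coupling is strong, in the sense that

$$y_L(0)<y_*<y_F(1),\qquad v_L(1)<v_*. \tag{11}$$

We also assume that each cell jumps far enough while the other is approaching its threshold:

$$\int_{\Phi(y_*)}^{\theta}\frac{dx}{y_*-C_0(x)}>\int_{\delta_J}^{\theta_J}\frac{du}{K_0(u)-v_*},\qquad
\int_{\delta_J}^{\theta_J}\frac{du}{v_*-K_1(u)}>\int_\theta^{x_R(1)}\frac{dx}{y_*-C_0(x)}. \tag{12}$$

The left sides diverge as $y_*\downarrow y_L(0)$ and $v_L(1)\uparrow v_*$, respectively, while the right sides stay bounded. So (12) is automatic just beyond the onset of (11).

**Theorem 3.3.** *Assume (4), (11) and (12). For each sufficiently small $\kappa$ there is $\epsilon_0>0$ with the following property. For $\epsilon<\epsilon_0$ and every $N$, system (2) with $\tau=0$ has an orbitally exponentially stable synchronous periodic solution. In each cycle, $x$ ranges from below $\delta$ to above $x_R(1)$, and $u$ ranges from below $\delta_J$ to above $u_R(0)$.*

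*Proof.* We use fast time and average over a fast cycle, following the idea of Pontryagin and Rodygin [13]. We first consider synchronous solutions.

Set $\epsilon=0$ and freeze $y<y_*$ and $v<v_*$ near $(y_*,v_*)$. Define

$$S(y)=\int_\theta^{x_+}\frac{dx}{C_1(x)-y},\qquad S_J(v)=\int_{\theta_J}^{u_+}\frac{du}{K_0(u)-v}.$$

The knees are nondegenerate, so $S\asymp(y_*-y)^{-1/2}$ and $S'\asymp(y_*-y)^{-3/2}$, and likewise for $S_J$. We restrict $\zeta_1=\kappa S(y)$ and $\zeta_2=\kappa S_J(v)$ to a compact subset of $(0,\infty)^2$. Then $S'\asymp S_J'\asymp\kappa^{-3}$.

Write $O_1(1)$ for a function that is bounded together with its first derivatives in $(x,y,v)$, uniformly as $\kappa\to0$.

**The fast cycle.** Start at $u=\theta_J$ with $x$ near $\Phi(y_*)$. By (11), the trajectory passes through four phases, separated by transversal threshold crossings.

*Phase I* ($\sigma=0$, $s=0$). The variable $x$ rises to $\theta$. Meanwhile $u$ falls, and it passes $\delta_J$ by the first inequality in (12).

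*Phase II* ($\sigma=0$, $s=1$). The variable $u$ rises to $\theta_J$. Meanwhile $x$ rises, and it passes $x_R(1)$ by the second inequality in (12). The durations and endpoints of Phases I and II are smooth in a full neighborhood of $(\Phi(y_*),y_*,v_*)$.

*Phase III* ($\sigma=1$, $s=1$). The variable $x$ falls to $\theta$, passing slowly beneath the right knee of $C_1$. This takes time $T_3=S(y)+O_1(1)$. Meanwhile $u$ converges exponentially to the right branch of $K_1$. That branch lies beyond $u_R(0)$, since $K_1<v_*$ on $u\le u_R(0)$.

*Phase IV* ($\sigma=1$, $s=0$). The variable $u$ falls to $\theta_J$, in time $T_4=S_J(v)+O_1(1)$. Meanwhile $x$ converges exponentially to $\Phi(y)$.

In Phases III and IV the final convergence errors are $O(e^{-k/\kappa})$ for some $k>0$. So are their derivatives, since the derivatives of $T_3$ and $T_4$ grow only as powers of $1/\kappa$. The return value $X(x,y,v)$ of $x$ therefore differs from $\Phi(y)$ by an exponentially small $C^1$ error. For small $\kappa$ it is a contraction in $x$, with fixed point $\bar x(y,v)=O_1(1)$.

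**The averaged drift.** Let $D_1$ and $D_2$ be the integrals of $g$ and $g_J$ over this cycle. Since $r(u)=0$ in Phases III and IV,

$$D_1=\int_\theta^{x_+}\frac{g(x,y)\,dx}{C_1(x)-y}+G_E(y)S_J(v)+O_1(1),$$

$$D_2=\rho(y,v)-\kappa(v-v_-)\bigl(S(y)+S_J(v)+O_1(1)\bigr).$$

Here $\rho=O_1(1)$ is the integral of $r(u)(v_+-v)$ over Phases I and II. It tends to a limit $\rho_*>0$, because $u$ passes below $\delta_J$. Put

$$k_1=-g(x_R(1),y_*),\qquad k_2=G_E(y_*),\qquad k_3=v_*-v_-.$$

All three are positive. The weights $(C_1-y)^{-1}/S$ and $(C_1-y)^{-2}/S'$ concentrate at $x_R(1)$. So the integral in $D_1$ is $-k_1S(1+o(1))$, and its derivative is $-k_1S'(1+o(1))$. Also $dy/d\zeta_1$ and $dv/d\zeta_2$ are $O(\kappa^2)$. Hence, in $C^1$ as functions of $\zeta$,

$$(\kappa D_1,D_2)\longrightarrow\bigl(-k_1\zeta_1+k_2\zeta_2,\ \rho_*-k_3(\zeta_1+\zeta_2)\bigr).$$

The limit has a nondegenerate zero in $(0,\infty)^2$. Take the compact set above to be a neighborhood of it. For small $\kappa$, the drift $(D_1,D_2)$ then has a zero. Its Jacobian $D'$ with respect to $(y,v)$ has there the sign pattern

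$$\begin{pmatrix}-&+\\-&-\end{pmatrix}.$$

Thus $D'$ has negative trace and positive determinant, and its eigenvalues $\lambda_1,\lambda_2$ have negative real parts.

**Persistence.** Fix such a $\kappa$. By transversality, the return map to $u=\theta_J$ is smooth in $(x,y,v,\epsilon)$. Its first component is $X+O(\epsilon)$. It changes $(y,v)$ by $\epsilon$ times the integrals of $(g,g_J)$ along the frozen trajectory, plus $O(\epsilon^2)$.

Divide the last two fixed point equations by $\epsilon$. Since $X_x\ne1$ and $D'$ is invertible, the implicit function theorem gives a fixed point. Its multipliers are $X_x+O(\epsilon)$ and $1+\epsilon\lambda_j+o(\epsilon)$. All three lie inside the unit circle for small $\epsilon$.

**Stability.** Now allow the $N$ cells to differ slightly. Each crosses $\theta$ transversally, while $u$ is away from $\theta_J$. The $J$-equation is affine in $s$. So shifting the crossing times by $h_1,\dots,h_N$ affects the $J$-cell only through their mean, up to $O(|h|^2)$.

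The return map is therefore differentiable at the synchronous fixed point. Its derivative splits into the synchronous part just treated and a part acting on perturbations of the $E$-cells with zero sum. The latter consists of $N-1$ copies of the monodromy matrix of

$$\dot\phi=-C_\sigma'(x)\phi+\chi,\qquad \dot\chi=\epsilon(g_x\phi+g_y\chi).$$

At $\epsilon=0$ the multipliers are $1$ and $\exp(-\oint C_\sigma'(x)\,dt)$. Phases I and II contribute $O(1)$ to this integral. So does Phase III, where $\int C_1'\,dx/(C_1-y)$ is the logarithm of a ratio bounded away from $0$ and $\infty$. Phase IV contributes $C_1'(\Phi(y))T_4+O(1)$, which tends to $+\infty$ as $\kappa\to0$. The integral is thus positive for small $\kappa$.

Consequently $\dot\phi=-C_\sigma'(x)\phi+1$ has a unique periodic solution $\phi_*$, and $\phi_*>0$. The multiplier $1$ perturbs to

$$1+\epsilon\oint(g_x\phi_*+g_y)\,dt+O(\epsilon^2),$$

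which is less than $1$ by (H2). All multipliers lie inside the unit circle, and none depends on $N$. This proves the theorem. ∎

**Remark 3.3.** The period of this rhythm is of order $1/\kappa$ in fast time, and the slow variables become constant on it as $\epsilon\to0$. It is therefore not a singular solution in the sense of [15]. Each of its cells would come to rest under any constant input, by Lemma 2.1(d).

## 4. Examples

We take the cubics, thresholds, reversal potentials and $E$-cell kinetics from the first simulation in [15]:

$$C_0(x)=K_0(x)=x^3-3x,\qquad \theta=\theta_J=-\tfrac12,\qquad x_{inh}=-3,\qquad x_{exc}=3,$$

$$g(x,y)=1-5\tanh\bigl(10(x+1.1)\bigr)-y.$$

For the $J$-cell we use (4), with $v_\pm=\pm5$, $\delta_J=-1.1$, and $r=r_0>0$ on $u\le-1.3$.

For the conductances below and small $\kappa$, (H1)–(H3) hold on the rectangles $[-3,3]\times[-4,6]$ and $[-3,3]\times[-5,5]$, with $\delta=-1.01$, $y_\flat=-2.1$ and $v_\flat=-4.5$. Here $y_\theta=v_\theta=1.375$ and $K_0(\delta_J)=1.969$. Along the relevant part of the middle branch, $y+2.8<|g|<y+4$. This gives $0.1<\Lambda<0.14$.

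### 4.1. Weak excitation

Let $g_{inh}=1$ and $g_{exc}=0.1$. Then $v_L(1)=2(29/30)^{3/2}-0.3\approx1.601$. At $\kappa=0$,

$$R_0=\frac1{r_0}\ln\frac{3.625}{5-v_L(1)}\approx\frac{0.0643}{r_0},\qquad R_{sing}=\frac1{r_0}\ln\frac{7}{5-v_L(1)}\approx\frac{0.722}{r_0}.$$

For $r_0=0.1$, the limiting least delay lies between $0.50$ and $0.55$, whereas a singular solution needs more than $7.2$.

For $r_0=1$, a singular solution needs more than $0.72$. Yet $0<R_0<\Lambda$, so for small $\kappa$ and then small $\epsilon$ the undelayed network realizes every periodic pattern of spikes and failures.

### 4.2. Strong coupling

With the conductances $g_{inh}=g_{exc}=1$ used in [15], we have $v_L(1)\approx-1.911$. So $R=0$, and Corollary 3.1 gives a synchronous periodic solution without delay.

Now raise both conductances to $1.1$. Then

$$y_*=-v_L(1)\approx2.292,\qquad v_*=-2,\qquad x_R(1)\approx0.796,\qquad \Phi(y_*)\approx-1.592.$$

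Since $y_L(0)=2$ and $G_E(y_*)>0$, condition (11) holds.

In the first inequality of (12), the interval $[-1,-\frac12]$ contributes more than $0.5$ to the left side. The right side is at most $0.6/3.375<0.18$.

In the second, $v_*-K_1\le0.541$ on $[-1.1,-\frac12]$, so the left side exceeds $1.1$. Splitting the right side at $x=0$ bounds it by $0.5/0.91+0.8/2.29<0.91$.

Theorem 3.3 therefore gives a stable synchronous rhythm without delay, for small $\kappa$ and then small $\epsilon$.

## 5. Discussion

For the network (2), the requirement of a long delay in [15] can be lowered to $R-\Lambda$ in the limit of a slow inhibitory active phase, and no further. Below this value every solution dies out for small $\epsilon$, whatever the number of cells or the initial history. The value depends on the two synaptic thresholds. These play no role in the singular construction, provided they lie between the knees.

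A delay is not always needed. A canard can supply the time that the inhibitory cell requires to recover. With strong coupling, the ordinary rebound latency of the excitatory cells can supply it, and the resulting rhythm is stable.

Three questions remain. At a fixed speed of the active phase, and under (6), our results place the least delay between $\max\{R-\Lambda,0\}$ and $\max\{R_\Delta-\Lambda,0\}$ as $\epsilon\to0$, but do not determine it. We have not found the least delay for a stable rhythm when (11) fails. Finally, the proofs use Heaviside synapses. With graded synapses, a cell on its middle branch would release transmitter before reaching threshold, and both $R$ and $\Lambda$ would need to be modified.
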